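\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\om}{\boldsymbol{\omega}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Collapse of the Sobolev Scale for Regularized Random Fourier Features in Operator Learning with Two-Phase Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random feature methods for operator learning use the frequency distribution to select a function space. Student's $t$ frequencies with $\nu$ degrees of freedom give a Sobolev space whose order grows with $\nu$, and a frequency-weighted penalty of exponent $p$ raises the order further. However, standard benchmarks have inputs that take only two values, and such inputs do not form a smooth subset of $L^2$. We show that the Sobolev scale collapses on them. Suppose that the inputs are obtained by thresholding a field with $k$ modes, in any spatial dimension. If $\nu+p>2k+2\lfloor k/2\rfloor$, then the space equals that of Gaussian features and consists exactly of the polynomials of degree at most $k$ in the input. The constants do not depend on the mesh or the modes. The threshold is sharp for every $k$ and comes from the upper bound theorem for polytopes. For inputs with $k$ separated jumps, we identify the space for all $\nu$ and $p$ and determine the test error for the advection equation up to constants. For the Advection III input distribution with $M$ noisy outputs and a fixed scale parameter, the optimally regularized infinite-width model has mean squared error $M^{-1/3+o(1)}$ for every finite $\nu$, and $M^{-1/2+o(1)}$ for Gaussian features.
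\end{abstract}

\section{Introduction}

Many computational tasks require solving one partial differential equation for a large number of coefficients or initial conditions. Operator learning replaces these solves by a map between function spaces that is fitted to examples. Kernel methods perform well in this role \cite{batlle}, and random features \cite{rahimi} reduce their cost. Error bounds for both are expressed through the native space of the kernel, that is, its reproducing kernel Hilbert space \cite{batlle,lanthalernelsen,liao,kempf}. Resolution-independent bounds use the limiting kernel on the input function space \cite{shi}. To interpret such bounds, one has to know the native space on the inputs that actually occur.

Yu and Schaeffer \cite{yu} introduced the regularized random Fourier feature (RRFF) method. It draws frequencies $\om$ from a Student's $t$ distribution with $\nu$ degrees of freedom and penalizes each coefficient with the weight $\|\om\|_2^p$. On a grid with $n$ points, the unweighted features generate $H^{(\nu+n)/2}(\R^n)$, and $\nu=\infty$ gives Gaussian features. In their full-grid experiments the Gaussian model is the most accurate, and they suggest that it may be a better prior. Two of their benchmarks, Advection III and Darcy flow, have two-phase inputs obtained by thresholding a Gaussian field. Moving an interface by $h$ changes such an input by about $\sqrt h$ in $L^2$, so the inputs do not form a differentiable manifold \cite{vonneumann,donoho}. We ask what $\nu$ and $p$ select in this situation.

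The existing theory does not answer this question. On a smooth $k$-dimensional manifold, the same kernel generates $H^{(\nu+k)/2}$, so different values of $\nu$ always give different spaces \cite{fuselier}. The lower bounds for discontinuous problems in \cite{lanthalerdisc} concern linear reconstruction of the output. General learning curves such as those in \cite{li} take the eigenvalue decay as a hypothesis. The closest results that we know show that several non-smooth kernels on a Euclidean sphere share one native space \cite{chenxu,bietti}. In our terms, they concern the rotation-invariant family of hemispheres, and their proofs use spherical harmonics. It is also known that every function on a finite set system of VC dimension $k$ is a polynomial of degree at most $k$ \cite{smolensky}. That fact is algebraic and gives no mesh-independent control of norms. Our contributions are the following.

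\begin{itemize}
\item For every family of inputs obtained by thresholding $k$ modes, we prove that all RRFF native spaces with $\nu+p>2k+2\lfloor k/2\rfloor$ equal the native space of the polynomial kernel of degree $k$. No symmetry or regularity of the modes is needed. The threshold cannot be lowered, and below it we find the exact worst-case growth of the equivalence constant under mesh refinement.

\item For $k$ separated jumps, we identify the native space for all parameters. Apart from logarithmic borderline cases, it requires $k/2+(\nu+p)/4$ derivatives in total, but never more than one in each jump location. We also obtain the eigenvalue decay, including its logarithmic factors.

\item We prove matching upper and lower bounds on the test error for the advection operator. For the Advection III input distribution and a fixed scale parameter, Gaussian features are better than every Student's $t$ model by a power of the sample size.
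\end{itemize}

Section \ref{sec:problem} defines the model and the inputs. Section \ref{sec:collapse} proves the collapse and its sharpness, Section \ref{sec:jumps} treats separated jumps, and Section \ref{sec:error} derives the test errors. Section \ref{sec:conclusion} concludes, and Appendix A contains two estimates for Advection III.

\section{Problem Statement}\label{sec:problem}

Let $\Omega$ be a grid of $n$ points with the uniform probability measure, or a bounded domain with normalized Lebesgue measure. In the second case we write $n=\infty$. A \emph{two-phase input} is a measurable function $u:\Omega\to\{-1,1\}$. Using any other fixed pair of values only rescales the parameter $\sigma$ below. With the inner product of $L^2(\Omega)$, define the disagreement and the agreement of two inputs:
\[
d(u,u')=|\{u\ne u'\}|=\tfrac14\|u-u'\|^2,\qquad A(u,u')=1-d(u,u')=\tfrac12\big(1+\langle u,u'\rangle\big).
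\]
We write $\mathcal H(K)$ for the native space of a kernel $K$ on a family of inputs. Powers of kernels are taken pointwise. Thus $\mathcal H(A^k)$ is the space of polynomials
\begin{equation}\label{eq:poly}
f(u)=\sum_{j=0}^k\int_{\Omega^j}h_j(x_1,\dots,x_j)\,u(x_1)\cdots u(x_j)\,dx,\qquad h_j\in L^2(\Omega^j).
\end{equation}

\begin{problem}
Determine how the native space and the test error of the RRFF model depend on $\nu$ and $p$ when the inputs are two-phase and the mesh is refined.
\end{problem}

\subsection{Random Feature Model}

Fix $\nu\in(0,\infty]$, $p\ge0$ and $\sigma>0$, put $\beta=\nu+p$, and assume $n\ge\max(2,2p)$. For finite $n$, draw $\om_1,\dots,\om_N\in\R^n$ independently from the Student's $t$ distribution with $\nu$ degrees of freedom and scale $\sigma/\sqrt n$. This scaling measures the inputs in $L^2(\Omega)$. Given training pairs $(u_i,v_i)_{i\in[M]}$, the RRFF method \cite{yu} fits each output component $v_i^{(j)}$ by minimizing
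\[
\sum_{i=1}^M\Big|\sum_{l=1}^Nc_le^{\ii\,\om_l\cdot u_i}-v_i^{(j)}\Big|^2+\alpha\sum_{l=1}^N\|\om_l\|_2^p|c_l|^2,
\]
where we allow complex coefficients. This is ridge regression with the kernel $\sum_l\|\om_l\|_2^{-p}e^{\ii\,\om_l\cdot(u-u')}$. Set $\alpha=\lambda MN\,\E\|\om\|_2^{-p}$ with $\lambda>0$. By the law of large numbers, the prediction converges almost surely as $N\to\infty$ to
\begin{equation}\label{eq:estimator}
\hat G_\lambda(u)=\sum_{i=1}^Mb_i(u)v_i,\qquad b(u)=\big([K(u_i,u_{i'})]+M\lambda\mathbf I\big)^{-1}[K(u_i,u)],
\end{equation}
where $K(u,u')=\E[\|\om\|_2^{-p}e^{\ii\,\om\cdot(u-u')}]/\E\|\om\|_2^{-p}$. We study this infinite-width model.

To compute $K$, write $\om=\sigma\sqrt{\nu/(n\chi^2_\nu)}\,g$ with $g$ standard Gaussian in $\R^n$. The weight $\|\om\|_2^{-p}$ changes $\chi_\nu^2$ into $\chi^2_\beta$ and changes $\|g\|_2^2\sim\chi^2_n$ into $\chi^2_{n-p}$. It preserves independence and the uniform direction of $g$. The law $\chi^2_{n-p}$ is that of $B\chi^2_n$ with an independent $B\sim\mathrm{Beta}(\frac{n-p}2,\frac p2)$, where $B=1$ if $p=0$. Therefore
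\begin{equation}\label{eq:mixture}
K=\E\,e^{-\tau d}=\E\,A^L,\qquad \tau=2\sigma^2\nu B/\chi^2_\beta,\qquad L\mid\tau\sim\mathrm{Poisson}(\tau).
\end{equation}
For Gaussian features, $\tau=2\sigma^2B$. As $n\to\infty$ we have $B\to1$, and we define $K$ for $n=\infty$ by \eqref{eq:mixture} with $B=1$. For finite $\beta$, the density of $\tau$ is then proportional to $t^{-1-\beta/2}e^{-\sigma^2\nu/t}$.

Since $B\le1$ and $\E B\ge1/2$, we have $\Prob(B\ge1/4)\ge1/3$. Hence, uniformly in $n$,
\begin{equation}\label{eq:tail}
\Prob(L=j)\ge c_j>0\quad(j\ge0),\qquad \Prob(\tau\ge t)\asymp t^{-\beta/2}\quad(t\ge1,\ \beta<\infty).
\end{equation}

\subsection{Input Families}

We use two models of the inputs, with the convention $\sign0=1$. The first includes the Advection III and Darcy inputs of \cite{yu} when the Gaussian field is truncated to $k$ modes.

\begin{assumption}[Level Sets]\label{as:level}
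There are measurable functions $\phi_0,\dots,\phi_k:\Omega\to\R$, with $k\ge1$, such that every input has the form $\sign(\phi_0+a_1\phi_1+\dots+a_k\phi_k)$ for some $a\in\R^k$.
\end{assumption}

The second model is a special case in which jumps cannot collide.

\begin{assumption}[Separated Jumps]\label{as:jumps}
The domain is $\Omega=[0,1]$, and $I_1,\dots,I_k\subset(0,1)$ are disjoint closed intervals of length $\ell>0$. The inputs are $u_\theta(x)=\sign\prod_{i}(x-\theta_i)$ for $\theta\in\prod_iI_i$. We denote by $\mu_k$ the law of $u_\theta$ for uniformly distributed $\theta$.
\end{assumption}

\section{Collapse of the Sobolev Scale}\label{sec:collapse}

In this section we compare $K$ with the polynomial kernel $A^k$. We view $K$ as the probability that a random hyperplane arrangement does not separate two parameters. This viewpoint is familiar from random binning and Mondrian kernels \cite{rahimi,balog,oreilly}.

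\subsection{Background}

For a measure $\eta$ on the inputs, put $K[\eta]=\iint K\,d\eta\,d\bar\eta$. We write $K_1\preceq K_2$ if $K_1[\eta]\le K_2[\eta]$ for all finitely supported $\eta$. All our kernels are real, so real $\eta$ suffice. The inclusion $\mathcal H(K_1)\subset\mathcal H(K_2)$ holds if and only if $K_1\preceq CK_2$ for some $C$, and its norm is then at most $\sqrt C$ \cite{aronszajn}.

We need two facts about polyhedra. By McMullen's upper bound theorem \cite{mcmullen}, a polytope in $\R^k$ with $m$ facets has at most $C_km^{\lfloor k/2\rfloor}$ faces in total. The second fact is an inclusion--exclusion identity due to Naiman and Wynn \cite{naiman}, whose short proof we include.

\begin{lemma}[Inclusion--Exclusion over Faces]\label{lem:ie}
Let $g_1,\dots,g_m$ be affine functions on $\R^k$ with $P=\bigcap_i\{g_i\ge0\}\ne\emptyset$. Let $\mathcal F(P)$ consist of the sets $S\subset[m]$, including $\emptyset$, for which all $g_i$ with $i\in S$ vanish at a common point of $P$. Then
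\[
\mathbf 1_P(a)=\sum_{S\in\mathcal F(P)}(-1)^{|S|}\prod_{i\in S}\mathbf 1\{g_i(a)<0\}\qquad\text{for all }a\in\R^k.
\]
\end{lemma}

\begin{proof}
If $a\in P$, only $S=\emptyset$ contributes. Otherwise, let $R=\{i:g_i(a)<0\}$. Let $P'$ be the intersection of $P$ with a closed ball about $a$, so large that $P'$ contains a common zero for each $S\in\mathcal F(P)$. Put $P_i=P'\cap\{g_i=0\}$. A ray from $a$ that meets $P'$ meets $\bigcup_{i\in R}P_i$ exactly once, at the point where it enters $P$. Project centrally from $a$ onto a hyperplane strictly separating $a$ from $P'$. The images of the $P_i$, $i\in R$, are compact and convex and have the same intersection pattern as the $P_i$. Their union is the image of $P'$, which is convex. Additivity of the Euler characteristic shows that the sum of $(-1)^{|S|+1}$ over nonempty $S\subset R$ in $\mathcal F(P)$ equals one.
\end{proof}

\subsection{Main Result}

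Throughout this subsection, $\kappa=k+\lfloor k/2\rfloor$, and constants depend only on $k,\nu,p,\sigma$.

\begin{theorem}[Collapse of the Native Spaces]\label{thm:collapse}
Under Assumption \ref{as:level},
\[
cA^k\preceq K\preceq C\Lambda_nA^k,\qquad
\Lambda_n=\begin{cases}1,&2\kappa<\beta\le\infty,\\ \log n,&\beta=2\kappa,\\ n^{\kappa-\beta/2},&\beta<2\kappa,\end{cases}
\]
where $n=\infty$ is allowed in the first case. In particular, if $\nu+p>2\kappa$, then for every $\sigma$ the space $\mathcal H(K)$ consists exactly of the polynomials \eqref{eq:poly}.
\end{theorem}

Above the threshold, changing $\nu$, $p$ or $\sigma$ therefore changes the native norm by at most a mesh-independent factor. By the min--max principle, the same is true of every eigenvalue of the kernel under every distribution on these inputs.

\begin{proof}[Proof of Theorem \ref{thm:collapse}]
The lower bound follows from \eqref{eq:mixture} and \eqref{eq:tail}, since every power of $A$ is positive semidefinite.

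For the upper bound, fix a finitely supported real measure $\eta$. Given points $x_1,\dots,x_m\in\Omega$ and $S\subset[m]$, define
\[
Q(S)=\sum_{\epsilon\in\{-1,1\}^S}\eta\big(\{u:u(x_i)=\epsilon_i\text{ for all }i\in S\}\big)^2.
\]
If the points are independent and uniform, expanding the squares gives
\begin{equation}\label{eq:Q}
\E\,Q(S)=A^{|S|}[\eta].
\end{equation}
We claim that, for every choice of the points,
\begin{equation}\label{eq:key}
Q([m])\le C(m+1)^{\lfloor k/2\rfloor}\sum_{|S|\le k}(m+1)^{k-|S|}Q(S).
\end{equation}

Choose one parameter $a$ for each atom of $\eta$, so that $\eta$ becomes a measure on $\R^k$. The value of the input at $x_i$ is the sign of the affine function $g_i(a)=\phi_0(x_i)+\sum_ja_j\phi_j(x_i)$. Add a small positive constant to each $g_i$, and then make a much smaller generic perturbation of its coefficients. The signs at the finitely many atoms do not change. We may thus assume that no atom lies on a hyperplane $H_i=\{g_i=0\}$, that any $k$ or fewer of the hyperplanes have independent normals, and that no $k+1$ of them meet.

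Now $Q([m])=\sum_P\eta(P)^2$, where $P$ runs over the closed cells of the arrangement. Let $O_{P,S}$ be the set of points that lie strictly on the side opposite to $P$ of every $H_i$, $i\in S$. After orienting the $g_i$ toward $P$, Lemma \ref{lem:ie} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cell}
\eta(P)^2\le|\mathcal F(P)|\sum_{S\in\mathcal F(P)}\eta(O_{P,S})^2.
\end{equation}
By general position, each $S\in\mathcal F(P)$ has at most $k$ elements and defines a face of $P$ of dimension $k-|S|$, and different sets define different faces. Intersect $P$ with a large simplex whose interior meets all these faces. The upper bound theorem gives $|\mathcal F(P)|\le C(m+1)^{\lfloor k/2\rfloor}$.

Next, fix $S$ and a sign pattern on $S$, which determines $O_{P,S}$. A cell $P$ with this pattern and with $S\in\mathcal F(P)$ is determined by its face in the flat $\bigcap_{i\in S}H_i$. The remaining hyperplanes cut this flat into at most $(m+1)^{k-|S|}$ cells. Hence each term of $Q(S)$ occurs at most $(m+1)^{k-|S|}$ times when \eqref{eq:cell} is summed over $P$. This proves \eqref{eq:key}.

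Since $A\succeq1/2$, the Schur product theorem gives $A^j\preceq2^{k-j}A^k$ for $j\le k$. Taking expectations in \eqref{eq:key} and using \eqref{eq:Q}, we obtain $A^m\preceq C(m+1)^\kappa A^k$. On a grid with $n<m$, we instead apply \eqref{eq:key} to the at most $n$ distinct sampled points. The sum of $Q$ over all $j$-element subsets of the grid is at most $n^jA^j[\eta]$. In all cases,
\[
A^m\preceq C\big(1+\min(m,n)\big)^\kappa A^k.
\]
Finally, $\E[(1+L)^\kappa\mid\tau]\le C(1+\tau)^\kappa$, so \eqref{eq:mixture} yields
\[
K\preceq C\,\E\big(1+\min(\tau,n)\big)^\kappa A^k.
\]
The expectation is at most $C\Lambda_n$, by \eqref{eq:tail} if $\beta<\infty$ and because $\tau$ is bounded if $\beta=\infty$.
\end{proof}

The next result shows that both the threshold and the power of $n$ are optimal. The example uses pairs of jumps that can be created anywhere in the domain.

\begin{theorem}[Sharpness of the Threshold]\label{thm:sharp}
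Let $\beta<2\kappa$, and let the inputs be the signs of the monic real polynomials of degree $k$ on $[0,1]$. On the uniform midpoint grid with $n>k$ points, $K\preceq\Lambda A^k$ implies $\Lambda\ge cn^{\kappa-\beta/2}$. In the continuum, $\mathcal H(K)$ is strictly larger than $\mathcal H(A^k)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Divide $[0,1]$ into $n$ equal intervals, numbered from the left, and put $r=\lfloor k/2\rfloor$. Let $\mathcal S$ consist of the unions of $r$ of the pairs $\{2i,2i+1\}\subset[n]$, with the index $1$ added if $k$ is odd. Each $S\in\mathcal S$ has $k$ elements, and $|\mathcal S|\ge cn^r$.

For $R\subset S\in\mathcal S$, let $u_R$ equal $-1$ on the intervals indexed by $R$ and $1$ elsewhere. Up to its values at endpoints, $u_R$ is an admissible input. Indeed, the part of $R$ in each pair is an interval or is empty, and it is produced by a quadratic factor with the appropriate roots or by $x^2+1$. For odd $k$, the remaining factor is $x-1/n$ if $1\in R$ and $x+1$ otherwise. Define
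\[
\eta=\sum_{S\in\mathcal S}\sum_{R\subset S}(-1)^{|R|}\delta_{u_R}.
\]

Say that a sample of points \emph{covers} $S$ if it meets every interval indexed by $S$. If it does not, the terms belonging to $S$ cancel in pairs when the inputs are restricted to the sample. A sample of $k$ points covers at most one $S$, and if it covers one, then $Q([k])=2^k$. By \eqref{eq:Q},
\[
A^k[\eta]=2^kk!\,|\mathcal S|\,n^{-k}.
\]
For any sample, the $\eta$-mass of the inputs equal to $1$ at all sampled points is the number of covered sets. For a sample of $L$ points, this number has conditional mean $|\mathcal S|(1-e^{-\tau/n})^k$ given $\tau$. Jensen's inequality and \eqref{eq:tail} give
\[
K[\eta]\ge|\mathcal S|^2\,\E(1-e^{-\tau/n})^{2k}\ge c|\mathcal S|^2n^{-\beta/2}.
\]
Thus $K[\eta]/A^k[\eta]\ge cn^{\kappa-\beta/2}$. The same calculation applies in the continuum with $n$ arbitrarily large, so no inequality $K\preceq CA^k$ holds there. The inequality $cA^k\preceq K$ still holds by \eqref{eq:tail}.
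\end{proof}

The example also has $A^{k-1}[\eta]=0<A^k[\eta]$, so the degree in Theorem \ref{thm:collapse} cannot be reduced.

\section{Native Space for Separated Jumps}\label{sec:jumps}

We now describe the space for all $\beta$ under Assumption \ref{as:jumps}. Constants may also depend on $\ell$. For $\bj\in\{1,2,\dots\}^k$, let $e_\bj$ be the product of the $j_i$-th Neumann cosines on the intervals $I_i$, normalized in $L^2(\mu_k)$. Let $j_{(1)}\ge\dots\ge j_{(k)}$ be the sorted entries of $\bj$, and put $j_{(k+1)}=1$. With $s=k/2+\beta/4$, define
\[
w(\bj)=\begin{cases}
(j_{(1)}\cdots j_{(r)})^{-2}\,j_{(r+1)}^{-2(s-r)},&r<s<r+1,\ \ r\in\{0,\dots,k-1\},\\[2pt]
(j_{(1)}\cdots j_{(r)})^{-2}\log\big(e\,j_{(r)}/j_{(r+1)}\big),&s=r\in\{1,\dots,k\},\\[2pt]
(j_1\cdots j_k)^{-2},&s>k.
\end{cases}
\]

\begin{theorem}[Native Space and Eigenvalues]\label{thm:space}
Under Assumption \ref{as:jumps}, the native space is given by
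\[
\|f\|_{\mathcal H(K)}^2\asymp\sum_\bj|\langle f,e_\bj\rangle_{L^2(\mu_k)}|^2/w(\bj).
\]
It equals the space of Gaussian features if and only if $\beta>2k$. For small $\lambda$, the number of eigenvalues above $\lambda$ of the integral operator of $K$ on $L^2(\mu_k)$ is comparable to
\[
V_k(\lambda)=\begin{cases}
\lambda^{-2k/(2k+\beta)},&\beta<2k,\\
\lambda^{-1/2}\log^{k-1/2}(1/\lambda),&\beta=2k,\\
\lambda^{-1/2}\log^{k-1}(1/\lambda),&2k<\beta\le\infty.
\end{cases}
\]
\end{theorem}

For $s\notin\{1,\dots,k\}$, the weight $1/w(\bj)$ is the maximum of $\prod_ij_i^{2s_i}$ over $0\le s_i\le1$ with $\sum_is_i\le s$. The norm therefore controls the derivatives of total order at most $s$ that have order at most one in each jump location. Once $s>k$, this is the space $H^1_{\mathrm{mix}}$, and there are no further derivatives to add. The additional $2\lfloor k/2\rfloor$ in Theorem \ref{thm:sharp} is thus caused by colliding jumps. The tensor-product Cauchy features of \cite{liao} also generate $H^1_{\mathrm{mix}}$, there in the $n$ nodal values.

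\begin{proof}[Proof of Theorem \ref{thm:space}]
Since $d(u_\theta,u_{\theta'})=\sum_i|\theta_i-\theta_i'|$, the kernel $e^{-td}$ is a tensor product. On $[0,\ell]$, the factor $e^{-t|\theta-\theta'|}$ has the squared native norm
\[
\frac1{2t}\int_0^\ell(f'^2+t^2f^2)+\frac{f(0)^2+f(\ell)^2}2.
\]
For $t\ge1$, the bound $\sup f^2\le(\ell^{-1}+t)\int f^2+t^{-1}\int f'^2$ absorbs the boundary term. The expression is then comparable to $\sum_jt^{-1}(t^2+j^2)f_j^2$, uniformly in $t$, where $f_j$ are the cosine coefficients. For $t<1$ it is at least $c\|f\|_{H^1}^2$.

Kernel inequalities pass to tensor products and mixtures. This proves the norm equivalence for $\beta=\infty$, where $\tau$ is constant and each factor has native space $H^1$. For finite $\beta$, the part of \eqref{eq:mixture} with $\tau<1$ is dominated by a multiple of the part with $1\le\tau\le2$. Hence $K$ is bounded above and below, in the order $\preceq$, by multiples of $\sum_\bj\tilde w(\bj)\,e_\bj\otimes e_\bj$, where
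\[
\tilde w(\bj)=\int_1^\infty t^{-2s}\prod_{i=1}^k\min(1,t/j_i)^2\,\frac{dt}t.
\]
The integrand with respect to $dt/t$ is proportional to $t^{2(i-s)}$ on $[j_{(i+1)},j_{(i)}]$ and to $t^{-2s}$ beyond $j_{(1)}$. If $r<s<r+1\le k$, it peaks at $t=j_{(r+1)}$. If $s=r\le k$, it is constant and maximal on $[j_{(r+1)},j_{(r)}]$. If $s>k$, it peaks at $t=1$. In each case it decays like a power away from its maximum, so $\tilde w\asymp w$. Taking $j_1=\dots=j_k\to\infty$ shows that $w$ is comparable to the Gaussian weight only if $s>k$.

By the min--max principle, it remains to count the $\bj$ with $w(\bj)>\lambda$. For $s>k$, we use the classical estimate $\#\{\bj:\prod_ij_i\le X\}\asymp X\log^{k-1}X$.

For $s=k$, the condition $w(\bj)>\lambda$ forces $j_{(k)}\le C/\lambda$, and hence $\prod_ij_i\le C(\lambda^{-1}\log(1/\lambda))^{1/2}$. This gives the upper bound. For the lower bound, put $X=c(\lambda^{-1}\log(1/\lambda))^{1/2}$. Take $j_1,\dots,j_{k-1}\in[X^{1/(4k)},X^{1/(2k)}]$ and $X^{1/(4k)}\le j_k\le X/(j_1\cdots j_{k-1})$. There are at least $cX\log^{k-1}X$ such indices, and they satisfy $w(\bj)>\lambda$.

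For $s<k$, the cube $j_{(1)}\le c\lambda^{-1/(2s)}$ gives the lower bound. The upper bound is immediate if $k=1$. If $k\ge2$, we have $w(\bj)\le C\prod_ij_{(i)}^{-2s_i}$ for a nonincreasing, nonconstant sequence $(s_i)$ with sum $s$. In the integer case this follows from $\log(ex)\le2\sqrt x$. Since $s_1+\dots+s_i>is/k$ for $i<k$, summation by parts gives
\[
w(\bj)\le C(j_1\cdots j_k)^{-2s/k}\,(j_{(1)}/j_{(k)})^{-c}.
\]
Thus $w(\bj)>\lambda$ and $2^l\le j_{(1)}/j_{(k)}<2^{l+1}$ imply $\prod_ij_i\le X_l:=C2^{-c'l}\lambda^{-k/(2s)}$. The dyadic boxes containing these indices lie on $O((l+1)^{k-1})$ diagonals. Along each diagonal their cardinalities form a geometric sequence bounded by $X_l$. The total count is at most $C\sum_{l\ge0}(l+1)^{k-1}X_l\le C\lambda^{-k/(2s)}$.
\end{proof}

\section{Test Error for the Advection Equation}\label{sec:error}

Let $\Omega=[0,1]$ with periodic boundary conditions, and let $G(u)=u(\cdot-\frac12)$ be the advection solution operator used in \cite{yu}. The training inputs $u_1,\dots,u_M$ and the test input $u$ are independent with law $\mu$. We observe $v_i=G(u_i)+\epsilon_i$. The errors are i.i.d., centered and independent of the inputs, with $\E\|\epsilon_i\|^2=\varsigma^2\in(0,\infty)$. Since $G$ is unitary, the mean squared error of \eqref{eq:estimator} is
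\begin{equation}\label{eq:risk}
\mathcal E(\lambda)=\E\|\hat G_\lambda(u)-G(u)\|^2=\E\Big\|u-\sum_ib_i(u)u_i\Big\|^2+\varsigma^2\,\E\|b(u)\|_2^2.
\end{equation}
We call the two terms the bias and the variance, and we put $\mathcal E_M=\inf_{\lambda>0}\mathcal E(\lambda)$. Constants in this section may depend on everything except $M$ and $\lambda$.

\subsection{Bias and Variance}

Let $T$ be the integral operator of $K$ on $L^2(\mu)$, and let $\mathcal N(\lambda)=\tr T(T+\lambda)^{-1}$. We use Theorem 1 of Mourtada and Rosasco \cite{mourtada} in its Hilbert space form. Since $K(u,u)=1$, it gives the following for $\lambda\ge1/M$. If $\hat f$ is the ridge estimate of a scalar target $f\in\mathcal H(K)$ under centered noise of variance $\varsigma_f^2$, then
\begin{equation}\label{eq:MR}
\E\|\hat f-f\|_{L^2(\mu)}^2\le4\inf_{g\in\mathcal H(K)}\big\{\|g-f\|^2_{L^2(\mu)}+\lambda\|g\|^2_{\mathcal H(K)}\big\}+2\varsigma_f^2\,\mathcal N(\lambda)/M.
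\end{equation}
Let $J(u)$ be the number of jumps of $u$ on the circle, and let $f_j(u)=\int u(x)e^{-2\pi\ii jx}dx$. Averaging the inequality $\|u(\cdot+h)-u\|^2\le4J(u)h$ over $0\le h\le1/F$ gives
\begin{equation}\label{eq:fourier}
\sum_{|j|\ge F}|f_j(u)|^2\le2J(u)/F\qquad(F\ge1).
\end{equation}

\begin{lemma}[Two-Sided Error Bounds]\label{lem:risk}
Suppose that $\E J<\infty$.
\begin{enumerate}
\item[(a)] For $1/M\le\lambda\le1$, we have $\mathcal E(\lambda)\le C(\sqrt\lambda+\mathcal N(\lambda)/M)$.
\item[(b)] Suppose also that $\mu\ge c_0\mu_k$ for some $k\ge2$ and $c_0>0$. Then there is $\lambda_0>0$ such that $\mathcal E_M\ge c\min(\sqrt{\lambda_*},V_k(\lambda_*)/M)$ for all $\lambda_*\in[1/M,\lambda_0]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:tail}, $K\succeq cA\succeq\frac c2\langle\cdot,\cdot\rangle$. Each functional $f=\langle\cdot,e\rangle$ with $\|e\|=1$ therefore has native norm at most $C$. Let $e$ run through the real Fourier basis, and apply \eqref{eq:MR} to the output component along $G(e)$. Take $g=f$ for frequencies below $\lambda^{-1/2}$ and $g=0$ otherwise. The noise variances sum to $\varsigma^2$, and \eqref{eq:fourier} bounds the sum of the infima by $C\sqrt\lambda$.

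(b) We first show that the bias is at least $c\min(1,\sqrt\lambda)$ for every $\lambda>0$. It equals $\sum_j\E\|\hat f_j-f_j\|_{L^2(\mu)}^2$, where $\hat f_j=\sum_ib_if_j(u_i)$ is the ridge estimate from noiseless data. Consider the complex measure $\eta_j=e^{2\pi\ii j\theta_1}\mu_k$. We have $f_j(u)=(\pi\ii j)^{-1}\sum_z\pm e^{-2\pi\ii jz}$, summed over the jumps $z$ of $u$. Under $\mu_k$, all other jumps are independent of $\theta_1$, and each contributes $O(j^{-2})$ to $\int f_j\,d\eta_j$. Hence
\[
\Big|\int f_j\,d\eta_j\Big|=\frac1{\pi j}+O(j^{-2})\ge\frac1{4j}\qquad(j\ge j_0).
\]
The quantity $e^{-td}[\eta_j]$ is a product of $k$ factors in $[0,1]$. With $z=t-2\pi\ii j$, the factor belonging to $\theta_1$ is
\[
\frac2{\ell^2}\operatorname{Re}\Big(\frac\ell z-\frac{1-e^{-z\ell}}{z^2}\Big)\le\frac{C(1+t)}{j^2}.
\]
The factor belonging to $\theta_2$ is at most $\min(1,2/(t\ell))$. Thus $K[\eta_j]\le C/j^2$. Comparing the ridge objective with its value at zero gives $\lambda\E\|\hat f_j\|^2_{\mathcal H(K)}\le\|f_j\|^2_{L^2(\mu)}$. By the reproducing property and \eqref{eq:fourier},
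\[
\sum_{j\ge F}\E\Big|\int\hat f_j\,d\eta_j\Big|^2\le\sum_{j\ge F}K[\eta_j]\,\E\|\hat f_j\|^2_{\mathcal H(K)}\le\frac C{\lambda F^3}.
\]
Now use $\|g\|^2_{L^2(\mu)}\ge c_0|\int g\,d\eta_j|^2$ and $|x-y|^2\ge|x|^2/2-|y|^2$. For integers $F\ge j_0$, the bias is at least $c_0\big(1/(32F)-C/(\lambda F^3)\big)$. Taking $F$ to be a large multiple of $\max(1,\lambda^{-1/2})$ proves the claim.

Next we bound the variance at $\lambda=\lambda_*$. Let $\psi_1,\dots,\psi_q$ be real orthonormal eigenfunctions of $T$ for all the eigenvalues above $16\lambda_*$. Their representatives in $\mathcal H(K)$ have squared norm at most $1/(16\lambda_*)$. By \eqref{eq:MR} without noise, $\E\|\hat\psi_l-\psi_l\|^2_{L^2(\mu)}\le1/4$. Exchangeability then gives
\[
M\,\E[b_1(u)\psi_l(u_1)\psi_l(u)]=\E\langle\hat\psi_l,\psi_l\rangle_{L^2(\mu)}\ge\tfrac12.
\]
The random variables $\psi_l(u_1)\psi_l(u)$ are orthonormal, so Bessel's inequality yields
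\[
\E\|b(u)\|_2^2=M\,\E\,b_1(u)^2\ge q/(4M).
\]
The nonzero eigenvalues of $T$ are those of $\int K(u,\cdot)\otimes K(u,\cdot)\,d\mu(u)$ on $\mathcal H(K)$, and this operator is monotone in $\mu$. Theorem \ref{thm:space} therefore gives $q\ge cV_k(\lambda_*)$.

By \eqref{eq:estimator}, $\|b(u)\|_2$ is nonincreasing in $\lambda$. The variance bound thus holds for all $\lambda\le\lambda_*$, and the bias bound covers all $\lambda\ge\lambda_*$.
\end{proof}

\subsection{Separated Jumps}

\begin{theorem}[Test Error for $k$ Jumps]\label{thm:rates}
If $\mu=\mu_k$ with $k\ge2$, then as $M\to\infty$,
\[
\mathcal E_M\asymp\begin{cases}
M^{-(2k+\beta)/(6k+\beta)},&\beta<2k,\\
M^{-1/2}(\log M)^{(2k-1)/4},&\beta=2k,\\
M^{-1/2}(\log M)^{(k-1)/2},&2k<\beta\le\infty.
\end{cases}
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Group the eigenvalues dyadically. Theorem \ref{thm:space} gives $\mathcal N(\lambda)\le C\sum_{l\ge0}2^{-l}V_k(2^{-l}\lambda)\le CV_k(\lambda)$, because the exponents in $V_k$ are less than one. Let $\lambda_*$ solve $\sqrt{\lambda_*}=V_k(\lambda_*)/M$. For large $M$ it lies in $[1/M,\lambda_0]$. Lemma \ref{lem:risk} gives $\mathcal E_M\asymp\sqrt{\lambda_*}$, which is the stated rate.
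\end{proof}

\subsection{Advection III}

The Advection III inputs \cite{dehoop}, as specified in \cite{yu}, are $u=\sign Z$ with $Z\sim\mathcal{GP}(0,(-\Delta+9\mathbf I)^{-2})$ on the circle. The field is not truncated, so the number of jumps is unbounded.

\begin{theorem}[Gaussian versus Student's $t$ Features]\label{thm:adv}
Let $\mu$ be the Advection III distribution. For every $p\ge0$, $\sigma>0$ and $\varepsilon>0$, and for all large $M$,
\[
cM^{-1/3-\varepsilon}\le\mathcal E_M\le CM^{-1/3}\quad\text{if }\nu<\infty,\qquad
cM^{-1/2}\le\mathcal E_M\le CM^{-1/2+\varepsilon}\quad\text{if }\nu=\infty.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:adv}]
By Lemma \ref{lem:zeros}, $\E J<\infty$, and $\mu$ dominates a multiple of some $\mu_k$ for every even $k$. Lemma \ref{lem:risk}(b) shows that the lower bounds of Theorem \ref{thm:rates} hold for $\mu$ with each even $k$. For finite $\nu$, choose $k$ so large that $2k>\beta$ and $(2k+\beta)/(6k+\beta)\le1/3+\varepsilon$. For $\nu=\infty$, take $k=2$.

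For the upper bounds we use Lemma \ref{lem:risk}(a). Since $\tr T=1$, we always have $\mathcal N(\lambda)\le1/\lambda$, and $\lambda=M^{-2/3}$ gives $CM^{-1/3}$. For $\nu=\infty$, Lemma \ref{lem:trace} gives $\mathcal N(\lambda)\le\lambda^{-\gamma}\tr T^\gamma\le C\lambda^{-\gamma}$ for every $\gamma\in(1/2,1)$. Take $\lambda=1/M$ and $\gamma\le1/2+\varepsilon$.
\end{proof}

\subsection{Discussion of Results}

In the fine-mesh limit, $\nu$ and $p$ affect the native space and the rates only through their sum. For separated jumps, increasing $\nu+p$ improves the rate until it passes $2k$, and it has no effect on the rate after that. For example, consider square waves of fixed height whose two edges vary in disjoint intervals. With $\nu=3$, ordinary ridge regularization has rate $M^{-7/15}$, while the exponent $p=2$ used in \cite{yu} already gives the Gaussian rate. For Advection III, every even number of jumps has positive probability, and no finite $\nu+p$ suffices.

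Theorem \ref{thm:adv} gives one precise sense in which Gaussian features are the better prior suggested in \cite{yu}. It does not reproduce their experiments, which also have noisy inputs, a finite grid and finitely many features. Our rates keep $\sigma$ fixed as $M$ grows, and the lower bounds make no claim when $\sigma$ depends on $M$. Advection I and II are not two-phase, since their inputs take a continuum of values.

\section{Conclusion}\label{sec:conclusion}

On inputs obtained by thresholding $k$ modes, the RRFF native space stops depending on its smoothness parameters once $\nu+p>2k+2\lfloor k/2\rfloor$. It is then the space of polynomials of degree at most $k$, and this threshold is optimal. For separated jumps the threshold is $2k$, and it also governs the test error for the advection equation. We have not determined whether the factor $\log n$ at the critical value in Theorem \ref{thm:collapse} is needed for $k\ge2$. It would also be interesting to know whether every two-phase family of finite VC dimension collapses at some finite $\nu+p$.

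\begin{thebibliography}{99}\small
\bibitem{aronszajn} N. Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 1950.
\bibitem{azais} J.-M. Aza\"is and M. Wschebor. \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley, 2009.
\bibitem{balog} M. Balog, B. Lakshminarayanan, Z. Ghahramani, D. M. Roy, and Y. W. Teh. The Mondrian kernel. \emph{UAI}, 2016.
\bibitem{batlle} P. Batlle, M. Darcy, B. Hosseini, and H. Owhadi. Kernel methods are competitive for operator learning. \emph{J. Comput. Phys.} 496, 2024.
\bibitem{bietti} A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. \emph{ICLR}, 2021.
\bibitem{chenxu} L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. \emph{ICLR}, 2021.
\bibitem{cuzick} J. Cuzick. Conditions for finite moments of the number of zero crossings for Gaussian processes. \emph{Ann. Probab.} 3, 1975.
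\bibitem{dehoop} M. V. de Hoop, D. Z. Huang, E. Qian, and A. M. Stuart. The cost-accuracy trade-off in operator learning with neural networks. \emph{J. Mach. Learn.} 1, 2022.
\bibitem{donoho} D. L. Donoho and C. Grimes. Image manifolds which are isometric to Euclidean space. \emph{J. Math. Imaging Vision} 23, 2005.
\bibitem{fuselier} E. Fuselier and G. B. Wright. Scattered data interpolation on embedded submanifolds with restricted positive definite kernels: Sobolev error estimates. \emph{SIAM J. Numer. Anal.} 50, 2012.
\bibitem{kempf} R. Kempf. Kernel-based operator learning: error analysis, budget allocation, and a physics-informed extension. arXiv:2607.06287, 2026.
\bibitem{lanthalerdisc} S. Lanthaler, R. Molinaro, P. Hadorn, and S. Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. \emph{ICLR}, 2023.
\bibitem{lanthalernelsen} S. Lanthaler and N. H. Nelsen. Error bounds for learning with vector-valued random features. \emph{NeurIPS}, 2023.
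\bibitem{li} Y. Li, H. Zhang, and Q. Lin. On the asymptotic learning curves of kernel ridge regression under power-law decay. \emph{NeurIPS}, 2023.
\bibitem{liao} C. Liao, D. Needell, and H. Schaeffer. Cauchy random features for operator learning in Sobolev space. arXiv:2503.00300, 2025.
\bibitem{mcmullen} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17, 1970.
\bibitem{mourtada} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.
\bibitem{naiman} D. Q. Naiman and H. P. Wynn. Abstract tubes, improved inclusion-exclusion identities and inequalities and importance sampling. \emph{Ann. Statist.} 25, 1997.
\bibitem{oreilly} E. O'Reilly and N. M. Tran. Stochastic geometry to generalize the Mondrian process. \emph{SIAM J. Math. Data Sci.} 4, 2022.
\bibitem{rahimi} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
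\bibitem{shi} L. Shi, J.-Q. Yang, and D.-X. Zhou. Resolution-independent analysis of encoder--decoder operator learning via limiting kernels. arXiv:2609.13798, 2026.
\bibitem{smolensky} R. Smolensky. Well-known bound for the VC-dimension made easy. \emph{Comput. Complexity} 6, 1997.
\bibitem{vonneumann} J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. \emph{Trans. Amer. Math. Soc.} 50, 1941.
\bibitem{yu} X. Yu and H. Schaeffer. Regularized random Fourier features and finite element reconstruction for operator learning in Sobolev space. arXiv:2512.17884, 2025.
\end{thebibliography}

\section*{Appendix A: Estimates for Advection III}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

The field $Z$ is stationary and has $C^1$ paths. Its real Fourier coefficients are independent, and its Cameron--Martin norm $\|(-\Delta+9\mathbf I)f\|$ is equivalent to the periodic $H^2$ norm. The proof of part (b) below follows the classical approach to moments of zero counts through conditional variances \cite{cuzick}.

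\begin{lemma}[Jumps of the Inputs]\label{lem:zeros}
Let $\mu$ be the law of $\sign Z$.
\begin{enumerate}
\item[(a)] For every even $k\ge2$, there are intervals as in Assumption \ref{as:jumps} and $c_0>0$ with $\mu\ge c_0\mu_k$.
\item[(b)] For all $j\ge0$, we have $\Prob(J\ge j)\le C\exp(-cj^{2/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\cos(\pi kx)$ has simple zeros at $z_i=(i-\frac12)/k$, $i\in[k]$. Let $\mathcal T$ be spanned by $\sin(\pi kx)$ and the trigonometric polynomials of degree less than $k/2$. Evaluation at the $z_i$ is an isomorphism from $\mathcal T$ to $\R^k$. Write $Z=Y+W$, where $W$ is the component in $\mathcal T$. Then $W$ has a positive continuous density and is independent of $Y$. Since $\cos(\pi k\,\cdot)$ lies in the Cameron--Martin space of $Y$, the event $\|Y-\cos(\pi k\,\cdot)\|_{C^1}\le\delta$ has positive probability for every $\delta>0$.

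Fix a small $\delta$ and a path $Y$ in this event, and put $I_i=[z_i-\delta,z_i+\delta]$. For $\theta\in\prod_iI_i$, there is a unique $h_\theta\in\mathcal T$ such that $Y+h_\theta$ vanishes at every $\theta_i$, and $\|h_\theta\|_{C^1}=O(\delta)$. The function $Y+h_\theta$ is $C^1$-close to the cosine, so it has no other zeros and its sign is $u_\theta$. In particular, the $C^1$ map $\theta\mapsto h_\theta$ is injective. Differentiating the interpolation conditions gives
\[
(\partial_{\theta_l}h_\theta)(\theta_i)=-\mathbf 1\{i=l\}\,(Y+h_\theta)'(\theta_i),\qquad|(Y+h_\theta)'(\theta_i)|=\pi k+O(\delta).
\]
The Jacobian and the density of $W$ at $h_\theta$ are therefore bounded below, uniformly in $\theta$ and $Y$. A change of variables, followed by integration over $Y$, proves (a).

(b) By stationarity, it suffices to bound the number $J'$ of zeros of $Z$ in $[0,1/4]$. For a Gaussian process with $C^1$ paths and nondegenerate finite-dimensional distributions, Rice's formula \cite[Theorem 3.2]{azais} states that
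\[
\E\binom{J'}q=\int_{0\le x_1<\dots<x_q\le1/4}\rho_x(0)\,\E\Big[\prod_{i=1}^q|Z'(x_i)|\ \Big|\ Z(x_1)=\dots=Z(x_q)=0\Big]dx,
\]
where $\rho_x$ is the density of $(Z(x_i))_{i\in[q]}$. Let $q\ge2$ and $g_i=x_{i+1}-x_i$, and put $g_0=g_1$ and $g_q=g_{q-1}$. We claim that
\begin{align*}
\operatorname{Var}\big(Z'(x_i)\mid Z(x_1),\dots,Z(x_q)\big)&\le C\min(g_{i-1},g_i)&&(1\le i\le q),\\
\operatorname{Var}\big(Z(x_{i+1})\mid Z(x_1),\dots,Z(x_i)\big)&\ge c\,g_i^2\max(g_{i-1},g_i)&&(1\le i<q).
\end{align*}
The conditional variance of a linear functional is the supremum of its square over the unit Cameron--Martin functions $f$ that vanish at the conditioning points. By Rolle's theorem, $f'$ vanishes in each adjacent gap, and the Cauchy--Schwarz inequality for $f''$ gives the first bound. For the second, take a smooth $\zeta$ supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. If $g_i\le g_{i-1}/2$, use $(x-x_i)\zeta((x-x_i)/g_{i-1})$, which equals $g_i$ at $x_{i+1}$ and has norm $O(g_{i-1}^{-1/2})$. Otherwise use $\zeta((x-x_{i+1})/g_i)$, which equals one there and has norm $O(g_i^{-3/2})$.

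By H\"older's inequality, the integrand in Rice's formula is at most
\[
(C\sqrt q)^q\,g_{q-1}^{1/2}\prod_{i=1}^{q-1}\frac1{g_i}\left(\frac{\min(g_{i-1},g_i)}{\max(g_{i-1},g_i)}\right)^{1/2}.
\]
Integrating in $g_1,\dots,g_{q-2}$ in this order contributes at most a factor $4$ each time. The integrals in $g_{q-1}$ and $x_1$ contribute at most $1$. Hence $\E\binom{J'}q\le(C\sqrt q)^q$, and $\Prob(J'\ge j)\le(Cq^{3/2}/j)^q$ for $2\le q\le j$. For large $j$, take $q=\lfloor(j/(eC))^{2/3}\rfloor$.
\end{proof}

\begin{lemma}[Eigenvalues for Gaussian Features]\label{lem:trace}
Let $\nu=\infty$, and let $\mu$ be the law of $\sign Z$. Then $\tr T^\gamma<\infty$ for every $\gamma\in(1/2,1)$.
\end{lemma}

\begin{proof}
Let $\xi_1,\xi_2,\dots$ be the real Fourier coefficients of $u$, ordered by frequency. Then $\sum_i\xi_i^2=1$, and \eqref{eq:fourier} gives $\sum_{i\ge F}\xi_i^2\le C(1+J)/F$. Summing over finitely supported multi-indices $\mm$, we have
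\[
K(u,u')=e^{-\sigma^2}e^{\sigma^2\langle u,u'\rangle}=\sum_\mm\Phi_\mm(u)\Phi_\mm(u'),\qquad\Phi_\mm=e^{-\sigma^2/2}\prod_i\frac{(\sigma\xi_i)^{m_i}}{\sqrt{m_i!}}.
\]
The nonzero eigenvalues of $T$ are those of the matrix $(\E\,\Phi_\mm\Phi_{\mm'})$. Put $\pi_{y,\mm}=\E[\Phi_\mm^2\mathbf 1\{1+J=y\}]$. Concavity and subadditivity of $x^\gamma$ give
\[
\tr T^\gamma\le\sum_\mm(\E\,\Phi_\mm^2)^\gamma\le\sum_{y\ge1}\sum_\mm\pi_{y,\mm}^\gamma.
\]
Let $q=\gamma/(1-\gamma)>1$, and choose $a\in(1/q,1)$. For fixed $y$, set $D_i=2\sqrt y\max(1,i/y)^a$. Then $\sum_iD_i^{-q}\le C\sqrt y$. On the event $1+J=y$, dyadic summation of the Fourier tail bound also gives $\sum_iD_i\xi_i^2\le C\sqrt y$. By H\"older's inequality,
\begin{align*}
\sum_\mm\pi_{y,\mm}^\gamma
&\le\Big(\sum_\mm\pi_{y,\mm}\prod_iD_i^{m_i}\Big)^\gamma\Big(\sum_\mm\prod_iD_i^{-qm_i}\Big)^{1-\gamma}\\
&\le\Big(\E\big[e^{\sigma^2\sum_iD_i\xi_i^2}\mathbf 1\{1+J=y\}\big]\Big)^\gamma\prod_i(1-D_i^{-q})^{\gamma-1}
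\le\Prob(1+J=y)^\gamma e^{C\sqrt y}.
\end{align*}
This is summable in $y$ by Lemma \ref{lem:zeros}(b).
\end{proof}

\end{document}
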